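\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[shortlabels]{enumitem}
\usepackage{amsmath,amssymb}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\sw}{\mathit{sw}}
\newcommand{\eps}{\epsilon}
\newcommand{\Reach}{\textup{\textsc{Reach}}}
\newcommand{\con}{c^{\mathrm{on}}}
\newcommand{\coff}{c^{\mathrm{off}}}

\begin{document}
\title{Approximate Pure Equilibria in Equal-Sharing Contests with Budgets: A Sharp Threshold for Improvement Dynamics and a Constant-Factor Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximate Pure Equilibria in Equal-Sharing Contests}
\institute{}
\maketitle

\begin{abstract}
We consider simultaneous contests in which budget-constrained players choose which contests to win, and each contest divides its prize equally among its winners. As the number of winners grows, the individual share does not increase and the total prize does not decrease. Exact pure Nash equilibria of these games are PLS-hard to find. We ask for which factors $\alpha$ the players can quickly reach an $\alpha$-equilibrium, in which no deviation multiplies a player's utility by more than $\alpha$, and we prove a sharp threshold at $5/2$. For every $\alpha>5/2$, polynomially many suitably scheduled best responses lead from any profile to an $\alpha$-equilibrium, however large the prizes are. For every $\alpha<5/2$, there are profiles from which all sequences of improving moves to an $\alpha$-equilibrium are exponentially long, and finding a reachable $\alpha$-equilibrium is PSPACE-hard. This holds even with fixed total prizes and at most two useful activities per player. An algorithm that is not confined to improving moves does better: given a best-response oracle, it finds a $1.602$-equilibrium in polynomial time. Our methods also show that the corresponding threshold for congestion games with linear costs is $2$.

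\keywords{contest theory \and approximate equilibrium \and best-response dynamics \and computational complexity.}
\end{abstract}

\section{Introduction}
Many contests reward everyone who clears a bar, and the reward is worth less when more people receive it. A content provider, for example, gains access to an audience by covering its interests well enough, but must share that audience with every competitor who does the same. One investment may qualify the provider for several audiences, and a limited budget forces a choice among investments.

Elkind, Ghosh, and Goldberg~\cite{EGG} model such situations as simultaneous contests with equal sharing. They show that a pure-strategy Nash equilibrium (PNE) always exists and that, with budgets, every equilibrium attains at least half of the optimal welfare. They also show that a PNE is PLS-hard to find even when best responses are easy, and that improving moves can take exponentially long to converge. Their general positive result on convergence is pseudo-polynomial: the time needed to remove all gains above $\eps$ is proportional to the largest prize divided by $\eps$.

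This leaves open how much stability can be attained in polynomial time. When prizes have very different magnitudes, an additive error that is small compared with the largest prize can exceed everything a small player could ever win. A multiplicative guarantee is meaningful for all players at once. In an \emph{$\alpha$-PNE}, nobody can improve her utility by a factor greater than $\alpha$. Can an $\alpha$-PNE be computed efficiently for a constant $\alpha$? And for which $\alpha$ can the players get there themselves, by moves that are in their own interest?

We answer the first question affirmatively, and we answer the second for all but a single value of $\alpha$.

\subsection{Our Results}
We work in the budget model of~\cite{EGG}. Each contest may have its own prize function, provided that the individual share is non-increasing and the total prize is non-decreasing in the number of winners.

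Our main result is that improvement dynamics has a sharp threshold at $5/2$. With $n$ players and $m$ contests, $O(n^4m^2/\eps^3)$ suitably scheduled best responses lead from any profile to a $(5/2+\eps)$-PNE (Theorem~\ref{thm:dynamics}). The bound does not depend on the prizes, and the final profile attains a $(1-\eps)/2$ fraction of the optimal welfare. For every $\alpha<5/2$, no schedule succeeds: there are games and starting profiles for which every improving sequence to an $\alpha$-PNE has length $2^{n^{\Omega(1)}}$ (Theorem~\ref{thm:lower}). For explicitly given games, the problem of finding a reachable $\alpha$-PNE changes at $5/2$ from PSPACE-hard to polynomial-time solvable. The lower bound holds in the most restricted budget model of~\cite{EGG}, the linear single-activity model with fixed total prizes.

We then separate dynamics from computation. If some moves are guided by modified prizes, a $(719/449+\eps)$-PNE can be found in polynomial time with a best-response oracle (Theorem~\ref{thm:algorithm}); note that $719/449<1.602$. Such an oracle is available for single-activity games and for linear games with a constant number of activities. We are not aware of an earlier polynomial-time algorithm with any constant guarantee for general equal-sharing games. Thus, for $1.602\le\alpha<2.5$, approximate equilibria are easy to compute, but self-interested players may need exponential time to reach one. Budgets matter here: in the cost model of~\cite{EGG}, every factor is PLS-hard (Proposition~\ref{prop:cost}).

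Both sides of the threshold concern \emph{cascades}, in which a move by a small player provokes a move by a slightly larger one, and so on. We prove an inequality for a single contest which implies that cascades starting near an equilibrium cannot grow much if each move gains a factor above $5/2$. The case of equality describes a chain of players that amplifies a small disturbance exponentially, while each move gains almost $5/2$. From such chains we build a machine that evaluates quantified Boolean formulas under every order of improving moves.

The same machine applies to congestion games with linear costs, where it shows that the threshold is $2$ (Theorem~\ref{thm:linear}). Hence the factor $2+\eps$ of Caragiannis et al.~\cite{CFGS} is the best possible for polynomially long improving sequences from arbitrary starting profiles.

\subsection{Related Work}
Equal-sharing games are congestion games in the sense of Rosenthal~\cite{Ros}, with payoffs in place of costs. They include the market sharing games of Goemans et al.~\cite{GLMT} and the content curation games of May et al.~\cite{MCKL}. Their welfare guarantee comes from the work of Vetta~\cite{Vet}. Awerbuch et al.~\cite{AAEMS} study how quickly dynamics in potential games reaches profiles of good welfare; such profiles need not be approximate equilibria. The complexity of mixed equilibria in congestion games is studied in~\cite{BR,EGG,APY}.

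Fabrikant et al.~\cite{FPT} proved that finding a PNE of a congestion game is PLS-complete. For arbitrary increasing costs, Skopalik and V\"ocking~\cite{SV} extended this to every polynomial-time computable approximation factor, and proved exponential lower bounds and PSPACE-hardness for reaching approximate equilibria. Their work is the closest precedent for our lower bound, and simulating circuits by players of decreasing weight is standard in this literature~\cite{SY,SV}. They are free to choose the cost functions to suit the factor. We have one fixed sharing rule and must attain its exact threshold.

On the positive side, Chien and Sinclair~\cite{CS} proved fast convergence in symmetric congestion games whose costs have bounded jumps. For asymmetric games, Bhalgat et al.~\cite{BCK} obtained the factor $3+\eps$ in cut games, and Caragiannis et al.~\cite{CFGS} obtained $2+\eps$ for linear costs. We take from these two papers the idea of grouping players by scale, and from the latter the schedule in which two adjacent groups move with different tolerances. The idea of improving the factor through modified resource functions is due to Ravindran Vijayalakshmi and Skopalik~\cite{VS}, who obtained $1.61+\eps$ for linear costs. Caragiannis and Jiang~\cite{CJ} improved the factor for cut games by semidefinite programming. These guarantees do not transfer to contests, because the additive shifts that turn payoffs into costs do not preserve ratios. What is new in our upper bounds is the analysis, which follows the entries and exits at each contest and is exact enough to meet the lower bound.

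\section{Model, Approximate Equilibria, and Improving Sequences}\label{sec:model}
There are players $N=[n]$ and contests $M=[m]$. In the budget model, a player produces outputs along several activities subject to a budget constraint, and wins each contest whose criterion her outputs meet. Only the set of contests that she wins affects utilities. We therefore describe player $i$ by a nonempty family of \emph{actions} $\cA_i\subseteq 2^M$.

For a profile $S=(S_i)_{i\in N}$, the \emph{load} $n_j(S)$ is the number of winners of contest $j$. Utilities and social welfare are
\[
u_i(S)=\sum_{j\in S_i}v_j(n_j(S)),\qquad \sw(S)=\sum_{i\in N}u_i(S).
\]
The shares $v_j(x)$ are non-negative rationals that satisfy
\begin{equation}\label{eq:rule}
v_j(x+1)\le v_j(x)\qquad\text{and}\qquad x\,v_j(x)\le(x+1)\,v_j(x+1).
\end{equation}
We do not need the additional concavity assumption of~\cite{EGG}. If $v_j$ is given only on $[n]$, we extend it by $v_j(x)=v_j(n)$ for $x>n$, which preserves~\eqref{eq:rule}. A contest has a \emph{fixed total prize} $V_j$ if $v_j(x)=V_j/x$.

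A \emph{best-response oracle} takes a player $i$ and non-negative values $(p_j)_{j\in M}$, and returns an action $T\in\cA_i$ that maximizes $\sum_{j\in T}p_j$. It is trivial for \emph{explicit} games, whose actions are listed in the input. These include the linear single-activity games, in which criteria and budgets are linear and a player uses one activity at a time. The oracle also runs in polynomial time for linear multi-activity games with a constant number of activities or contests~\cite{EGG}.

\begin{definition}[$\alpha$-PNE]
For $\alpha\ge1$, a profile $S$ is an \emph{$\alpha$-PNE} if $u_i(T,S_{-i})\le\alpha\,u_i(S)$ for every player $i$ and every $T\in\cA_i$.
\end{definition}

\begin{definition}[Improving Sequence]
An \emph{improving move} changes the action of one player and strictly increases her utility. An \emph{improving sequence} is a sequence of profiles, each obtained from the previous one by an improving move. In the search problem $\alpha$-$\Reach$, we are given an explicit game and a profile $S$, and must output an $\alpha$-PNE that lies on an improving sequence starting at $S$.
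\end{definition}

A move changes Rosenthal's potential $\sum_j\sum_{x\le n_j(S)}v_j(x)$ by exactly the mover's gain. Hence $\alpha$-$\Reach$ always has a solution, and one can be found in polynomial space by making improving moves until none is left.

\section{Upper Bounds: Fast Dynamics and a Constant-Factor Algorithm}\label{sec:upper}
Both upper bounds come from one procedure. Each player first settles down according to a \emph{proxy} for her utility. Afterwards she moves only if her true utility improves by a large factor. The following condition ensures that these later moves cannot build up into a large cascade.

\begin{definition}[$\alpha$-Proxy]\label{def:proxy}
Let $v$ satisfy~\eqref{eq:rule}, let $P(x)=\sum_{s=1}^x v(s)$, and let $\alpha\ge1$. A function $h$ on the positive integers is an \emph{$\alpha$-proxy} for $v$ if, for all integers $e\ge0$ and $0\le\ell\le x$,
\begin{equation}\label{eq:proxy}
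P(x+e)-P(x)-\alpha\bigl(P(x+e)-P(x+e-\ell)\bigr)\le e\,h(x+1)-\ell\,h(x).
\end{equation}
The last term is $0$ when $\ell=0$.
\end{definition}

To interpret~\eqref{eq:proxy}, take a contest with $x$ winners, let $e$ players enter one by one, and then let $\ell$ of the original winners leave. The left side is what the entrants receive on arrival, minus $\alpha$ times what the leavers give up. The right side evaluates each of these changes by the proxy, as though it were the only change. The cases $(e,\ell)=(1,0)$ and $(0,1)$ give
\begin{equation}\label{eq:sandwich}
v(x)\le h(x)\le\alpha\,v(x)\qquad\text{for all }x\ge1.
\end{equation}

\subsection{The Procedure}
Suppose that each $v_j$ has an $\alpha$-proxy $h_j$, and let $0<\eps\le1$. The \emph{proxy utility} of player $i$ is $\sum_{j\in S_i}h_j(n_j(S))$. Her \emph{scale} is
\[
W_i=\max_{T\in\cA_i}\sum_{j\in T}v_j(1).
\]
By~\eqref{eq:rule}, a best response always gives her a utility between $W_i/n$ and $W_i$. Players of scale $0$ are always best responding and never move. Let
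\[
W=\max_iW_i,\qquad K=\lceil10^4n^2m/\eps^2\rceil,\qquad\theta_k=W/K^k,
\]
and let $N_k=\{i\mid\theta_{k+1}<W_i\le\theta_k\}$ for $k\ge0$, with $N_{-1}=\emptyset$.

Starting from any profile, we run phases $k=0,1,2,\ldots$. In phase $k$, the following moves are made, in any order, until none is available.
\begin{itemize}
\item \textbf{Light move.} A player in $N_k$ switches to an action that maximizes her proxy utility, if this raises her proxy utility by more than $\theta_{k+1}$.
\item \textbf{Heavy move.} A player in $N_{k-1}$ switches to a best response, if it gives her more than $\alpha+\eps/2$ times her current utility.
\end{itemize}
Phases with $N_{k-1}\cup N_k=\emptyset$ are skipped, so there are at most $2n$ phases.

A player in $N_{k-1}$ can have scale as large as $K\theta_k$. The key lemma says that all the heavy moves of phase $k$ together are worth much less than this.

\begin{lemma}\label{lem:cascade}
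Let $\alpha\le3$. At any time in phase $k$, the sum, over the heavy moves made so far in the phase, of the mover's utility just after the move is at most $49nm\theta_k/\eps$.
\end{lemma}

It follows that each phase is short and barely affects the players who have already finished.

\begin{theorem}\label{thm:general}
Let $1\le\alpha\le3$ and suppose that each $v_j$ has an $\alpha$-proxy. From any profile, the procedure stops after $O(n^4m^2/\eps^3)$ moves at an $(\alpha+\eps)$-PNE.
\end{theorem}

\subsection{Best-Response Dynamics}
If $h_j=v_j$ for all $j$, then every move of the procedure is a strictly improving best response.

\begin{lemma}\label{lem:self}
Every function satisfying~\eqref{eq:rule} is a $5/2$-proxy for itself.
\end{lemma}

\begin{theorem}\label{thm:dynamics}
Let $0<\eps\le1$. In every budget game satisfying~\eqref{eq:rule}, and from every profile, some improving sequence of $O(n^4m^2/\eps^3)$ best responses ends at a $(5/2+\eps)$-PNE whose welfare is at least $(1-\eps)/2$ times the optimum. Given a best-response oracle, the sequence can be computed in time polynomial in the input size and $1/\eps$. In particular, $\alpha$-$\Reach$ is solvable in polynomial time for every fixed $\alpha>5/2$.
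\end{theorem}

For $v(x)=1/x$, Lemma~\ref{lem:self} holds with equality when a sole winner is joined by two entrants and then leaves. Section~\ref{sec:lower} turns this case into a matching lower bound.

\subsection{Going Below the Threshold}
A player who is alone in a contest loses much of her share when others arrive, and so she can pass a cascade on. A proxy that makes lightly loaded contests relatively less attractive reduces this effect.

\begin{lemma}\label{lem:better}
Let $v$ satisfy~\eqref{eq:rule} and let $\alpha=719/449$. Put $d(x)=(\alpha-1)(P(2x)-P(x))/x$ and
\[
h(x)=\begin{cases}\alpha v(x),&x\ge4,\\ \min\{\alpha v(x),\ h(x+1)+d(x)\},&x=3,2,1.\end{cases}
\]
Then $h$ is an $\alpha$-proxy for $v$.
\end{lemma}

The scales and both kinds of moves can be computed with the oracle. Theorem~\ref{thm:general} and Lemma~\ref{lem:better} therefore give the following result.

\begin{theorem}\label{thm:algorithm}
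Given a best-response oracle, a $(719/449+\eps)$-PNE of any budget game satisfying~\eqref{eq:rule} can be computed in time polynomial in the input size and $1/\eps$. In particular, a $1.602$-PNE can be computed in polynomial time for explicit games, and for linear multi-activity budget games with a constant number of activities.
\end{theorem}

In the cost model, a player has no budget and instead subtracts a production cost from her prizes. Her utility can then be zero, and multiplicative approximation does not help.

\begin{proposition}\label{prop:cost}
For every $\alpha\ge1$, finding an $\alpha$-PNE in the linear single-activity cost model is {\em PLS}-hard.
\end{proposition}

\section{Lower Bound: Exponential Sequences and PSPACE-Hardness}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix $1\le\alpha<5/2$. Then $\alpha$-$\Reach$ is {\em PSPACE}-hard. Moreover, there are games with arbitrarily large numbers $n$ of players and description size polynomial in $n$, together with starting profiles, for which every improving sequence to an $\alpha$-PNE has $2^{n^{\Omega(1)}}$ moves. Both statements hold for linear single-activity budget games with fixed total prizes in which each player can win prizes through at most two activities.
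\end{theorem}

\paragraph{Proof Sketch for Theorem~\ref{thm:lower}.}
Place players along a line. Player $t$ is alone in contest $c_t$, and her alternative is to enter both $c_{t+1}$ and $c_{t+2}$. With unit prizes she is indifferent, since $1=\frac12+\frac12$. Once her two predecessors have moved, she has $\frac13$ and can get at least $\frac12+\frac13$, a gain by a factor of $5/2$. The slack between $\alpha$ and $5/2$ allows the prizes to grow geometrically along the line. We call the resulting gadget a \emph{fuse}: it lets a very small player force a very large one to move.

A fuse can be restored by still larger players. We arrange fuses in levels, one per quantifier of a formula. Each level runs the levels after it, restores them, and runs them again. The main difficulty is that an improving sequence may also use moves with tiny gains, in any order. In particular, our test that restoration is complete may overlook one player. We duplicate each fuse to tolerate this error.

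We now give the construction. Its analysis is in Appendix~\ref{app:lower}.

\subsection{Gates, Fuses, and Latches}
Fix a rational $\gamma\in(1/2,1)$ with $5\gamma/2>\alpha$, and a rational $\eta>0$ that is sufficiently small in terms of $\alpha$ and $\gamma$. Apart from some dummies with a single action, each player $p$ has two actions, \emph{off} and \emph{on}, and a \emph{weight} $\omega_p>0$. Weights are used only to specify prizes; all prizes are fixed and shared equally. A \emph{literal} is a statement ``$p$ is on'' or ``$p$ is off''.

\smallskip\noindent\textbf{Gates.}
A \emph{gate} is a player $p$ who reads $g$ literals about distinct other players. Her off action contains a contest $\coff_p$ with prize $\omega_p$, and her on action contains a contest $\con_p$ with prize $\kappa\omega_p$. For each literal, the player concerned has $\con_p$ in the action that makes the literal false. If the gate is \emph{sharp}, that player also has $\coff_p$ in the action that makes the literal true. Otherwise, only $p$ can win $\coff_p$.

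If $f$ literals are false, the ratio of $p$'s share of $\con_p$ when on to her share of $\coff_p$ when off is $\kappa(1+g-f)/(1+f)$ for a sharp gate, and $\kappa/(1+f)$ otherwise. We use four types of gates.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{l|c|c|c|l|l}
Type & Sharp & $g$ & $\kappa$ & Low ratio & High ratio\\\hline
AND & yes & $\le4$ & $2\gamma/g$ & $\le\gamma$ if $f\ge1$ & $\ge5\gamma/2$ if $f=0$\\
OR & yes & $2$ & $3\gamma$ & $\le\gamma$ if $f=2$ & $\ge3\gamma$ if $f\le1$\\
Checker & no & any & $3\gamma$ & $\le\gamma$ if $f\ge2$ & $\ge3\gamma$ if $f=0$\\
Warden & no & $40$ & $6$ & $\le3/10$ if $f\ge19$ & $\ge3$ if $f\le1$
\end{tabular}
\end{center}

\noindent\textbf{Fuses.}
A fuse has a \emph{guard}, which is a disjunction of two (possibly equal) conjunctions of literals. Its players are the following.
\begin{itemize}
\item Two \emph{readers}, one for each conjunction. They are AND gates unless we declare the guard \emph{loose}, in which case they are checkers.
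\item Two \emph{starters}, numbered $-1$ and $0$. Each is an OR gate whose literals say that the respective readers are on.
\item \emph{Relays} $1,\ldots,L$, where $L\ge3$, with weights $\omega_t=(1+\eta)^{t-1}\omega_1$. Relay $L$ is the \emph{output}.
\end{itemize}
For $1\le t\le L+2$ there is a contest $c_t$ with prize $(1+\eta)^{t-1}\omega_1$. The off action of relay $t$ contains $c_t$ and a private contest with prize $3\eta\omega_t$. Her on action contains $c_{t+1}$ and $c_{t+2}$. The on action of starter $-1$ contains $c_1$, and that of starter $0$ contains $c_1$ and $c_2$. Two dummies always win $c_{L+1}$ and $c_{L+2}$, respectively; they behave like relays $L+1$ and $L+2$ that are always off.

An ordinary guard is \emph{enabled} if it is true. A loose guard is \emph{enabled} if one of its conjunctions has at most one false literal.

\smallskip\noindent\textbf{Latches.}
A \emph{latch} consists of two fuses with the same guard. It is \emph{lit} if both outputs are on, and \emph{dark} if both are off. Inside a guard, the name of a latch stands for the two literals saying that it is lit. Thus $z$, $z\wedge z'$, and $z\vee z'$ are valid ordinary guards, and every monotone circuit with binary gates can be built from latches.

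\subsection{The Game for a Quantified Formula}
Take a formula $Q_1\xi_1\cdots Q_k\xi_k\,\varphi(\xi_1,\ldots,\xi_k)$; deciding its truth is PSPACE-complete~\cite{SM}. For $\sigma\in\{0,1\}^{i-1}$, let $\Phi(\sigma)\in\{0,1\}$ be the truth value of $Q_i\xi_i\cdots Q_k\xi_k\,\varphi(\sigma,\xi_i,\ldots,\xi_k)$. The non-dummy players are divided into levels $1,\ldots,k+1$. Level $i$ has two \emph{result} latches $r_i^0$ and $r_i^1$.

\smallskip\noindent\textbf{Levels $1,\ldots,k$.}
Level $i\le k$ has $D=\lceil100k/\eta\rceil$ wardens, latches $s_1,\ldots,s_{27}$, and latches $a^\beta,\hat a^\beta,b^\beta$ for $\beta\in\{0,1\}$. We suppress the index $i$ on these latches. The level announces the value of $\xi_i$ through the conditions
\[
X_i^0=(s_1\text{ is dark})\vee(s_2\text{ is dark}),\qquad X_i^1=(s_{27}\text{ is lit}).
\]
The guards are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
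\setlength{\tabcolsep}{5pt}
\begin{tabular}{l|p{9.2cm}}
Latch & Guard\\\hline
$a^\beta$ & $r_{i+1}^\beta\wedge X_i^0$, written as two conjunctions of four literals\\
$\hat a^\beta$ & $a^\beta$\\
$s_1$ & $\hat a^0\vee\hat a^1$\\
$s_{14}$ & loose: $s_{12}\wedge s_{13}$, all wardens of level $i$ are on, and all players of levels greater than $i$ are off\\
$s_{27}$ & loose: $s_{25}\wedge s_{26}$, and all wardens of level $i$ are off\\
other $s_t$ & $s_{t-1}$\\
$b^\beta$ & $r_{i+1}^\beta\wedge X_i^1$
\end{tabular}
\end{center}
A constant number of further latches compute $r_i^\beta$ as the disjunction of $\hat a^{\beta'}\wedge b^{\beta''}$ over all pairs with $\beta'\circ\beta''=\beta$. Here $\circ$ is $\vee$ if $Q_i=\exists$, and $\wedge$ if $Q_i=\forall$.

Each warden reads the $20$ literals saying that the outputs of $s_3,\ldots,s_{12}$ are on, and the $20$ literals saying that the outputs of $s_{16},\ldots,s_{25}$ are off. For each player $p$ of a level greater than $i$, there is a \emph{reset contest} with prize $100\omega_p$. It belongs to the off actions of $p$ and of all wardens of level $i$.

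Level $i$ is \emph{open} if at most one of its wardens is on, and \emph{closed} if at most one is off. A player or fuse is \emph{free} if all levels of smaller index than its own are open, and \emph{held} if one of them is closed.

\smallskip\noindent\textbf{Level $k+1$.}
For $j\in[k]$ and $\beta\in\{0,1\}$, there is an input latch $y_j^\beta$ with guard $X_j^\beta$. Let $\varphi^1$ and $\varphi^0$ be the negation normal forms of $\varphi$ and $\neg\varphi$, with $y_j^1$ in place of $\xi_j$ and $y_j^0$ in place of $\neg\xi_j$. A monotone circuit of latches computes
\[
r_{k+1}^\beta=\varphi^\beta\wedge\bigwedge_{j\in[k]}(y_j^0\vee y_j^1).
\]

\noindent\textbf{Weights.}
Let $\Gamma$ be a large integer, and for level $i$ put $d=k+2-i$. Its readers have weight $\Gamma^{2-3d}$, its starters $\Gamma^{1-3d}$, its first relays $\Gamma^{-3d}$, and its wardens $\Gamma^{2d-1}$. Each fuse ends at the first relay of weight at least $\Gamma^{2d}$, so outputs have weight less than $2\Gamma^{2d}$.

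The numbers $n$ and $m$ of players and contests are at most $\log\Gamma$ times a polynomial in the size of the formula. We can therefore choose a polynomially large $\Gamma$ such that
\begin{equation}\label{eq:Gamma}
200nm/\Gamma\le\eta.
\end{equation}
The game is then constructed in polynomial time. In the starting profile, everybody is off.

\subsection{Behavior of the Game}
A player \emph{strongly prefers} an action if it gives her more than $\alpha$ times the utility of her other action. She then does not leave it by an improving move, and if the profile is an $\alpha$-PNE she must be playing it.

\begin{lemma}\label{lem:gadgets}
The game has the following properties.
\begin{enumerate}[label=\textup{(G\arabic*)},leftmargin=*]
\item If all players of a fuse are off and its guard is not enabled, none of them has an improving move.
\item In an $\alpha$-PNE, a free fuse with a true guard has its output on.
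\item If the output of a free fuse switches on in an improving sequence, it stays on for as long as the fuse stays free.
\item A warden with $f\ge19$ strongly prefers off. A free warden with $f\le1$ strongly prefers on.
\item A held player strongly prefers off.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:machine}
Properties \textup{(G1)--(G5)} imply the following. If an improving sequence leads from the all-off profile to an $\alpha$-PNE, then it has at least $2^k$ moves, and at its end $r_1^1$ is lit if and only if the quantified formula is true.
\end{lemma}

Lemma~\ref{lem:machine} uses the utilities only through (G1)--(G5), so it also applies to other games. In a \emph{linear congestion game}, a resource $j$ with $x$ users costs each of them $V_jx$, where $V_j\ge0$. Improving moves lower the mover's cost, and in an $\alpha$-PNE each player pays at most $\alpha$ times the cost of any deviation.

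\begin{theorem}\label{thm:linear}
In explicit linear congestion games, $\alpha$-$\Reach$ is {\em PSPACE}-hard for every fixed $1\le\alpha<2$, and the shortest improving sequence to an $\alpha$-PNE can have $2^{n^{\Omega(1)}}$ moves. For every fixed $\alpha>2$, an improving sequence from any profile to an $\alpha$-PNE can be computed in polynomial time.
\end{theorem}

The positive half is essentially the theorem of~\cite{CFGS}. We include an argument for arbitrary starting profiles.

\section{Conclusion and Future Work}
With budgets and equal sharing, suitably scheduled best responses attain any factor above $5/2$ in polynomially many steps, and in the worst case no schedule of improving moves attains a fixed smaller factor that quickly. An algorithm with a best-response oracle can nevertheless attain $1.602$.

We have not determined what happens exactly at $5/2$, or exactly at $2$ for linear costs. Our lower bounds concern reachable equilibria, so they do not identify the best factor for unrestricted polynomial-time algorithms. It would also be interesting to find the thresholds of individual sharing rules such as $v(x)=1/\sqrt{x}$. Definition~\ref{def:proxy} gives an upper bound for each rule, but a matching lower bound requires a fuse that cannot be stopped by moves made out of order.

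\appendix
\section{Omitted Proofs}
\subsection{From Section~\ref{sec:upper}}

\begin{proof}[Lemma~\ref{lem:cascade}]
Let $S$ be the profile at the start of phase $k$, and let $S'$ be the profile after some number of its moves. Let $A$ and $B$ be the sums, over the heavy moves among these, of the mover's utility after and before the move.

Call contest $j$ \emph{small} if $v_j(1)\le\theta_k$, and \emph{large} otherwise. The actions of players in $N_k$ contain only small contests. We bound the contributions of small and large contests to $A-\alpha B$ separately.

\smallskip\noindent\textbf{Small contests.}
Let $\Psi=\sum_{j\text{ small}}\sum_{x\le n_j}h_j(x)$, where $n_j$ is the current load. By~\eqref{eq:sandwich}, $0\le\Psi\le3nm\theta_k$. Each light move increases $\Psi$ by more than $\theta_{k+1}$. A heavy move changes $\Psi$ by the change in the mover's proxy utility from small contests. By~\eqref{eq:sandwich}, this change is at least the contribution of that move to $A-\alpha B$ on small contests. Summing over all moves, the small contests contribute at most $3nm\theta_k$.

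\smallskip\noindent\textbf{Large contests.}
Only heavy moves change the load of a large contest $j$. Let $x=n_j(S)$. Let $e$ be the number of players who win $j$ in $S'$ but not in $S$, and $\ell$ the number who win it in $S$ but not in $S'$. Let $P$ denote the partial sums of $v_j$.

A move that keeps $j$ in the mover's action makes a non-positive contribution. Let $A_j$ be the total of the shares obtained on entering $j$, and $B_j$ the total of the shares given up on leaving it. These sums telescope:
\[
A_j-B_j=P(x+e-\ell)-P(x).
\]
There are at least $\ell$ exits. The final load is $x+e-\ell$, so the load just before the $t$-th last exit is at most $x+e-\ell+t$. Since $v_j$ is non-increasing,
\[
B_j\ge P(x+e)-P(x+e-\ell).
\]
Hence $A_j-\alpha B_j=(A_j-B_j)-(\alpha-1)B_j$ is at most the left side of~\eqref{eq:proxy}, and so at most $e\,h_j(x+1)-\ell\,h_j(x)$.

The sum of these bounds over all large contests equals the sum, over $i\in N_{k-1}$, of $i$'s proxy gain on large contests from the unilateral deviation $S\to(S_i',S_{-i})$. Her whole proxy gain from this deviation is at most $\theta_k$, because phase $k-1$ ended at $S$. Her proxy loss on small contests is at most $3m\theta_k$. The large contests therefore contribute at most $n(1+3m)\theta_k$.

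\smallskip
Altogether, $A-\alpha B\le7nm\theta_k$. The rule for heavy moves gives $A\ge(\alpha+\eps/2)B$, and $\alpha+\eps/2\le7/2$. Thus $A-\alpha B\ge\eps A/7$, and $A\le49nm\theta_k/\eps$.
\qed\end{proof}

\begin{proof}[Theorem~\ref{thm:general}]
We keep the notation of the previous proof.

\smallskip\noindent\textbf{Number of moves.}
Each heavy move of phase $k$ adds more than $\theta_k/n$ to $A$, so there are at most $49n^2m/\eps$ of them. Together they decrease $\Psi$ by at most $\alpha B\le A$. The number of light moves is therefore at most $(3nm\theta_k+A)/\theta_{k+1}\le52nmK/\eps$. There are at most $2n$ phases, which gives the stated bound.

\smallskip\noindent\textbf{Effect on other players.}
Fix a player $i$ and an action $T\in\cA_i$, and follow the value $u_i(T,\cdot)$ as the other players move. Between any two moments of phase $k$, small contests change this value by at most $m\theta_k$.

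Suppose that another player enters a large contest $j\in T$ and brings its load to $x$. The share that $i$ would get by playing $T$ falls from $v_j(y)$ to $v_j(y+1)$, where $y\ge\max\{1,x-1\}$. By~\eqref{eq:rule},
\[
v_j(y)-v_j(y+1)\le v_j(y+1)/y\le v_j(x).
\]
So the change is at most the mover's own share, and the same holds for an exit. The total change during phase $k$ is therefore at most $m\theta_k+A+B\le100nm\theta_k/\eps$. Summing a geometric series, the value of any action changes, between any two moments after the end of phase $k$, by at most
\begin{equation}\label{eq:drift}
\frac{200nm\theta_{k+1}}{\eps}\le\frac{\eps\theta_k}{50n}.
\end{equation}

\smallskip\noindent\textbf{Approximation factor.}
Let $i\in N_k$. At the end of phase $k+1$, her best response is worth at most $\alpha'=\alpha+\eps/2$ times her utility, and she never moves again. Let $u$ and $u^*$ be her utility and her best-response value in the final profile. Since $u^*>\theta_{k+1}/n$, inequality~\eqref{eq:drift} for phase $k+1$ gives
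\[
u^*-\eps u^*/50\le\alpha'(u+\eps u^*/50).
\]
Hence $(1-0.09\eps)u^*\le\alpha'u$. As $\alpha+\eps\le4$, we have $(\alpha+\eps)(1-0.09\eps)\ge\alpha'$, and so $u^*\le(\alpha+\eps)u$.
\qed\end{proof}

\begin{proof}[Lemma~\ref{lem:self}]
Let
\[
G=e\,v(x+1)-\bigl(P(x+e)-P(x)\bigr)=\sum_{s=x+1}^{x+e}\bigl(v(x+1)-v(s)\bigr)\ge0.
\]
This settles the case $\ell=0$, so assume $1\le\ell\le x$ and put $z=v(x+e)$. Since $P(x+e)-P(x+e-\ell)\ge\ell z$, it suffices to prove $\ell\,(v(x)-\frac52z)\le G$.

If $e\le3x/2$, then $v(x)\le(x+e)z/x\le\frac52z$, and we are done. Otherwise $e\ge x+1$. Keeping only the last $x+1$ terms of $G$, and using~\eqref{eq:rule} and the convexity of $1/s$, we get
\[
G\ge(x+1)v(x+1)-z\sum_{s=e}^{x+e}\frac{x+e}{s}\ge x\,v(x)-z(x+1)\Bigl(1+\frac{x}{2e}\Bigr).
\]
If $x=1$, then $e\ge2$ and $(x+1)(1+\frac{x}{2e})\le\frac52$. If $x\ge2$, this quantity is at most $\frac43(x+1)\le2x$. In both cases $G\ge x\,(v(x)-\frac52z)$. Together with $G\ge0$ and $\ell\le x$, this proves the claim.
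\qed\end{proof}

\begin{proof}[Theorem~\ref{thm:dynamics}]
Apply Theorem~\ref{thm:general} with $h_j=v_j$ and $\alpha=5/2$. Only the welfare bound remains to be shown.

At the end of phase $0$, no player can gain more than $\theta_1$. A player who moves later has no gain left immediately after her last move. By~\eqref{eq:drift}, no player can gain more than $\theta_1+\eps W/(25n)\le\eps W/n$ in the final profile $S$.

Let $O$ be an optimal profile. By~\eqref{eq:rule}, $\sw(O)\ge W$. If contest $j$ has load $x$ in $S$ and $o\ge1$ in $O$, then $o\,v_j(o)\le o\,v_j(x+1)+x\,v_j(x)$: the first term suffices if $o>x$, and the second if $o\le x$. Summing over the contests,
\[
\sw(O)\le\sum_iu_i(O_i,S_{-i})+\sw(S)\le2\,\sw(S)+\eps\,\sw(O).
\]
Rearranging gives the bound.
\qed\end{proof}

\begin{proof}[Lemma~\ref{lem:better}]
We first establish two facts:
\begin{gather}
v(x)\le h(x)\le\alpha v(x),\qquad\text{and}\quad h(x)\ge\tfrac{\alpha+1}{2}v(x)\ \text{ for }x\ge2;\label{eq:H1}\\
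h(x)-h(x+1)\le d(x).\label{eq:H2}
\end{gather}
Let $h^*$ be the function defined in the lemma for the rule $1/x$. Direct calculation gives
\[
h^*(4)=\tfrac{719}{1796},\qquad h^*(3)=\tfrac{941}{1796},\qquad h^*(2)=\tfrac{314}{449},\qquad h^*(1)=1.
\]
The value $h(x)$ is a monotone and positively homogeneous function of $(v(s))_{s\ge x}$. Since $v(s)\ge x\,v(x)/s$ for $s\ge x$, we get $h(x)\ge x\,h^*(x)\,v(x)$. For $x\ge2$ we have $x\,h^*(x)\ge628/449>584/449=(\alpha+1)/2$. The upper bound on $h$ holds by definition, so~\eqref{eq:H1} follows.

Inequality~\eqref{eq:H2} holds by definition for $x\le3$. For $x\ge4$, condition~\eqref{eq:rule} gives $h(x)-h(x+1)\le\alpha v(x+1)/x$ and
\[
P(2x)-P(x)\ge\bigl(1+\tfrac56+\tfrac57+\tfrac58\bigr)v(x+1)\ge3v(x+1).
\]
Since $\alpha\le3(\alpha-1)$, this proves~\eqref{eq:H2}.

For $x=0$, inequality~\eqref{eq:proxy} follows from $h(1)\ge v(1)$. Fix $x\ge1$, and let $F(e,\ell)$ be the right side of~\eqref{eq:proxy} minus its left side. For $e\le x$, monotonicity of $v$ gives $(\alpha-1)(P(x+e)-P(x))\ge e\,d(x)$, and hence
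\[
F(e,e)=(\alpha-1)\bigl(P(x+e)-P(x)\bigr)-e\bigl(h(x)-h(x+1)\bigr)\ge0.
\]
For $e\le\ell<x$,
\[
F(e,\ell+1)-F(e,\ell)=\alpha v(x+e-\ell)-h(x)\ge0.
\]
For $e\ge\ell$, put $s=x+e+1-\ell$. Then $s\ge x+1>\ell$, so $v(s+\ell)\ge v(s)/2$, and
\begin{align*}
F(e+1,\ell)-F(e,\ell)&=h(x+1)+(\alpha-1)v(s+\ell)-\alpha v(s)\\
&\ge h(x+1)-\tfrac{\alpha+1}{2}v(x+1)\ge0.
\end{align*}
Every admissible pair $(e,\ell)$ is reached from the diagonal by steps of one of these two kinds. Therefore $F\ge0$.
\qed\end{proof}

\begin{proof}[Proposition~\ref{prop:cost}]
We reduce from finding a locally maximal cut in a graph with positive edge weights $w_e$, which is PLS-complete~\cite{SY}. Isolated vertices may be deleted. Each vertex is a player with her own activity, whose unit cost is $3/2$ times her weighted degree. Every other activity has a unit cost for her that exceeds the sum of all prizes. Each edge $e$ is a contest with fixed total prize $2w_e$, won by producing one unit along the activity of either endpoint.

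Producing nothing gives utility $0$, so all utilities in an $\alpha$-PNE are non-negative. In particular, nobody uses another player's activity. Let $C$ be the set of players who produce at least one unit. By producing exactly one unit, player $i$ gets half of the difference between her edge weight to the complement of $C$ and her edge weight to $C$. If $i\in C$, this is at least her current utility, and so is non-negative. If $i\notin C$, her current utility is $0$, so this quantity is at most $\alpha\cdot0$. Thus $C$ is a locally maximal cut.
\qed\end{proof}

\subsection{From Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Lemma~\ref{lem:gadgets}]
The \emph{core} contests of a gate $p$ are $\coff_p$ and $\con_p$. Those of relay $t$ are $c_t,c_{t+1},c_{t+2}$, and her private contest. Apart from her core contests and her own reset contests, a player $p$ can take part only in
\begin{itemize}
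\item contests of gates that read her;
\item $c_1$ and $c_2$, if she is a starter;
\item reset contests of players at greater levels, if she is a warden.
\end{itemize}
Every gate is lighter by a factor of at least $\Gamma$ than each player she reads. From the weights we see that each contest in this list has prize at most $200\omega_p/\Gamma$. By~\eqref{eq:Gamma}, together they are worth at most $\eta\omega_p$.

The reset contests of $p$ herself add only to her off utility. They add at most $100k\omega_p/D\le\eta\omega_p$ if she is free, and at least $50\omega_p$ if she is held. Measure her utility in units of $\omega_p$. Then each action is worth at least its core value, on is worth at most its core value plus $\eta$, and, if she is free, off is worth at most its core value plus $2\eta$.

The on utility never exceeds $6+\eta$, which proves (G5).

\smallskip\noindent\textbf{Gates.}
The core value of a gate's off action lies in $[1/5,1]$. So, for small enough $\eta$, the table of gates implies that a gate with a low ratio has no improving move to on, and that a free gate with a high ratio strongly prefers on. A warden with a low ratio strongly prefers off, because $\alpha(3/10+\eta)<1$. This proves (G4).

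\smallskip\noindent\textbf{Relays.}
The \emph{neighbors} of relay $t$ are the players numbered $t\pm1$ and $t\pm2$. We make three observations.
\begin{enumerate}[label=\textup{(R\arabic*)},leftmargin=*]
\item \emph{If all neighbors are off, relay $t$ has no improving move to on.} Off is worth at least $1+3\eta$. On is worth at most $\frac12(1+\eta)+\frac12(1+\eta)^2+\eta\le1+3\eta$.
\item \emph{If $t-1$ and $t-2$ are on and $t$ is free, she strongly prefers on.} Off is worth at most $\frac13+5\eta$. Suppose she plays on. If $t+1$ is off, then $c_{t+1}$ has load $3$ and $c_{t+2}$ has load at most $2$. If $t+1$ is on, these loads are $2$ and at most $3$. Either way she gets at least $\frac56$, which exceeds $\alpha(\frac13+5\eta)$ for small $\eta$.
\item \emph{If some neighbor is on and $t$ is free, she has no improving move to off.} If $t-1$ or $t-2$ is on, then off is worth at most $\frac12+5\eta$ and on at least $\frac23$. Otherwise, off is worth at most $1+5\eta$. In that case, by playing on she is alone in $c_{t+1}$ if $t+1$ is on, and alone in $c_{t+2}$ if $t+1$ is off and $t+2$ is on. So on is worth at least $\frac43$.
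\end{enumerate}

In the situation of (G1), the readers and starters have low ratios and (R1) applies to every relay. In the situation of (G2), some reader has a high ratio and is on. Then both starters are on, and by (R2) so are all the relays. For (G3), when the output switches on, (R1) shows that relay $L-1$ or $L-2$ is on. By (R3), neither that relay nor the output can be the first of the two to switch off while the fuse is free.
\qed\end{proof}

\begin{proof}[Lemma~\ref{lem:machine}]
Let $i\in[k+1]$ and $\sigma\in\{0,1\}^{i-1}$. An improving sequence is a \emph{$\sigma$-run} if:
\begin{enumerate}
\item at most one player of levels $i,\ldots,k+1$ is on in its first profile;
\item $X_j^{1-\sigma_j}$ is false throughout, for every $j<i$;
\item its profiles split into a \emph{waiting part} followed by a \emph{working part}, either of which may be empty. If the waiting part is nonempty, there is a $j<i$ such that both $X_j^0$ and $X_j^1$ are false throughout it. All levels $j<i$ are open throughout the working part.
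\end{enumerate}
We prove by downward induction on $i$ that, in every $\sigma$-run,
\begin{enumerate}[(a)]
\item $r_i^{1-\Phi(\sigma)}$ is never lit;
\item $r_i^{\Phi(\sigma)}$ is not lit until at least $2^{k+1-i}$ moves have been made;
\item $r_i^{\Phi(\sigma)}$ is lit in every $\alpha$-PNE of the working part in which $X_j^{\sigma_j}$ is true for all $j<i$.
\end{enumerate}
The lemma is the case $i=1$, with an empty waiting part.

Call a fuse \emph{clean} if all its players are off at the start of the run. At most one fuse of levels $i,\ldots,k+1$ is not clean, so each latch of these levels has a clean fuse. By (G1), we have the following for every such latch.
\begin{enumerate}[label=\textup{(F\arabic*)},leftmargin=*]
\item The outputs of its clean fuses are off up to and including the first profile in which its guard is enabled. In particular, it can be lit only if its guard was enabled earlier.
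\end{enumerate}

\noindent\textbf{Base case.}
Let $i=k+1$, and evaluate the circuit with $y_j^\beta$ true exactly when $\beta=\sigma_j$. By (F1) and induction along the circuit, latches that evaluate to false are never lit. By (G2), latches that evaluate to true are lit in any profile as in (c). No latch of the level is lit in the first profile, which gives (b).

\smallskip\noindent\textbf{Persistence.}
Now let $i\le k$. If the guard of $s_{14}$ is enabled, at least three of the four outputs of $s_{12}$ and $s_{13}$ are on, so one of these latches is lit. Likewise, the guard of $s_{27}$ is enabled only if $s_{25}$ or $s_{26}$ is lit.

We claim that no guard of level $i$ is enabled in the waiting part. Let $j$ be as in condition~3. Let $Z$ consist of all latches of levels $i,\ldots,k$, together with the latches of level $k+1$ that evaluate to false when $y_j^0,y_j^1$ are false and all other inputs are true. Both result latches of level $k+1$ are in $Z$. During the waiting part, the guard of a latch in $Z$ can be enabled only while some latch in $Z$ is lit. By (F1), there can be no first such time, which proves the claim.

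Level $i$ is free throughout the working part. So (G3) gives the first of the next two facts.
\begin{enumerate}[label=\textup{(F\arabic*)},leftmargin=*,start=2]
\item Once the output of a clean fuse of level $i$ is on, it stays on.
\item Let $z,z'$ be latches of level $i$, where $z'$ has guard $z$. If $z'$ has been lit at or before an $\alpha$-PNE of the run, then it is lit in that $\alpha$-PNE.
\end{enumerate}
To see (F3), note that $z$ has also been lit, by (F1). One of $z,z'$ has two clean fuses and is therefore still lit. If it is $z$, then (G2) shows that $z'$ is lit too.

Let $\tau_1,\tau_2,\tau_3$ be the first times at which $s_2,s_{14},s_{27}$, respectively, are lit, or $\infty$ if this never happens. Let $f$ denote the number of false literals of the wardens of level $i$.

\smallskip\noindent\textbf{The first evaluation.}
Before $\tau_1$, repeated use of (F1) shows that none of the guards of $s_3,\ldots,s_{27}$ is enabled. Hence $X_i^1$ is false, and at least $19$ outputs of $s_3,\ldots,s_{12}$ are off. By (G4), no warden of level $i$ switches on, so the level is open. The part of the run before $\tau_1$ is therefore a $\sigma0$-run.

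From $\tau_1$ on, both $s_1$ and $s_2$ have been lit. By (F2), neither is dark again, so $X_i^0$ is false. By (a) for the $\sigma0$-run, the guard of $a^\beta$ can be true only before $\tau_1$, and only for $\beta=\Phi(\sigma0)$.

\smallskip\noindent\textbf{The reset.}
Suppose $\tau_2<\infty$. The guard of $s_{14}$ was enabled at some time $\tau'<\tau_2$. At that time, level $i$ is closed and at most one player of greater levels is on. Moreover, $s_1,\ldots,s_{12}$ have all been lit by then, so $\tau'\ge\tau_1$.

Throughout $[\tau',\tau_2]$, the clean outputs of $s_3,\ldots,s_{12}$ are on by (F2), and those of $s_{16},\ldots,s_{25}$ are off by (F1). So $f\le1$, no warden of level $i$ switches off, and the level stays closed. By (G5), no player of a greater level switches on. Hence at most one such player is on at time $\tau_2$.

\smallskip\noindent\textbf{The second evaluation.}
If $\tau_3<\infty$, the guard of $s_{27}$ was enabled at some time $\tau''<\tau_3$. At that time level $i$ is open and $s_{14},\ldots,s_{25}$ have all been lit, so $\tau''\ge\tau_2$. By (F2), $f\ge19$ from then on, and by (G4) the level stays open.

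Consequently, whenever $\tau_2<\infty$, the part of the run from $\tau_2$ on is a $\sigma1$-run. Its waiting part consists of the times in $[\tau_2,\tau_3)$, at which $X_i^0$ and $X_i^1$ are both false. By (a) for this run, the guard of $b^\beta$ can be true only from $\tau_3$ on, and only for $\beta=\Phi(\sigma1)$.

\smallskip\noindent\textbf{Proof of (a) and (b).}
If $r_i^\beta$ is lit, then by (F1) the guards of some $a^{\beta'}$ and $b^{\beta''}$ with $\beta'\circ\beta''=\beta$ have been true. So $\beta=\Phi(\sigma0)\circ\Phi(\sigma1)=\Phi(\sigma)$. Furthermore, a result latch of level $i+1$ has been lit in each of the two disjoint runs above. Each of these required at least $2^{k-i}$ moves.

\smallskip\noindent\textbf{Proof of (c).}
Let $\tau$ be the time of a profile as in (c). By (G2), every latch of level $i$ whose guard is true at $\tau$ is lit at $\tau$.

Suppose that neither $\hat a^0$ nor $\hat a^1$ has been lit by time $\tau$. Then $\tau<\tau_1$, and the guards of $s_1$ and $s_2$ have never been true. One of these latches has two clean fuses and is dark, so $X_i^0$ holds. By (c) for the $\sigma0$-run, $r_{i+1}^{\Phi(\sigma0)}$ is lit. Then $a^{\Phi(\sigma0)}$ and $\hat a^{\Phi(\sigma0)}$ are lit, a contradiction. So one of $\hat a^0,\hat a^1$ has been lit, necessarily $\hat a^{\Phi(\sigma0)}$. By (F3) it is lit at $\tau$, and hence so are $s_1,\ldots,s_{13}$.

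Suppose next that $s_{15}$ has not been lit by time $\tau$. Then the clean outputs of $s_{16},\ldots,s_{25}$ are off, so $f\le1$. By (G4) all wardens of level $i$ are on, and by (G5) all players of greater levels are off. The guard of $s_{14}$ is then true, so $s_{14}$ and $s_{15}$ are lit, a contradiction. By (F3), $s_{15}$ is lit at $\tau$, and hence so are $s_{16},\ldots,s_{26}$.

Now $f\ge20$, so all wardens of level $i$ are off and $s_{27}$ is lit. By (c) for the $\sigma1$-run, $r_{i+1}^{\Phi(\sigma1)}$ is lit. Therefore $b^{\Phi(\sigma1)}$ is lit, and finally so is $r_i^{\Phi(\sigma)}$.
\qed\end{proof}

\begin{proof}[Theorem~\ref{thm:lower}]
By Lemmas~\ref{lem:gadgets} and~\ref{lem:machine}, any solution of $\alpha$-$\Reach$ reveals the truth value of the formula. Taking $\varphi=\xi_1$ gives games of size polynomial in $k$ that require at least $2^k$ moves.

To express the game in the linear single-activity model, create one activity for each action of each player. A contest gives weight $1$ to an activity if it belongs to the corresponding action, and weight $0$ otherwise. It is won by a weighted output of at least $1$. A player's budget allows an output of $1$ along one of her own activities, or $1/2$ along any other. Every feasible output then wins either exactly one of her actions or nothing. All the actions have positive utility, so winning nothing is never an improving move. The improving sequences from the starting profile, and the $\alpha$-PNE on them, are thus unchanged.
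\qed\end{proof}

\begin{proof}[Theorem~\ref{thm:linear}]
\textbf{Lower bound.}
Fix $\alpha<2$. We keep the levels, guards, and weights of Section~\ref{sec:lower}, omit the dummies, and replace contests by resources as follows.
\begin{itemize}
\item For a gate $p$, the resources $\coff_p$ and $\con_p$ belong to the same actions as before. Their coefficients are $\omega_p$ and $\omega_p/\kappa$.
\item Each reset resource of $p$ has coefficient $\eta\omega_p/(2k)$. It belongs to the \emph{on} actions of $p$ and of the wardens of the corresponding level.
\item A fuse has resources $c_0,\ldots,c_L$, where $c_t$ has coefficient $(1+\eta)^{t-1}\omega_1$. The off action of relay $t$ contains $c_t$ and a private resource with coefficient $(1-5\eta)\omega_t$. Her on action contains $c_{t-1}$. The off action of starter $0$ contains $c_0$.
\end{itemize}
Measure the cost of $p$ in units of $\omega_p$. Loads are at most $n$, so by~\eqref{eq:Gamma} the resources other than her core and her own reset resources cost at most $\eta$. Her reset resources add only to her on cost: at most $\eta$ if she is free, and at least $D\eta/(2k)\ge50$ if she is held. Her off cost is at most $5+\eta$, which gives (G5).

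For a gate, the core off cost lies in $[1,5]$, and its ratio to the core on cost is exactly the ratio in the table of gates. So gates behave as before, and (G4) holds.

Consider relay $t$. If $t-1$ is off, and $t+1$ is off or does not exist, then off costs at most $2-4\eta$ and on costs at least $2/(1+\eta)\ge2-2\eta$. This gives (G1). If $t-1$ is on and $t$ is free, then on costs at most $1+2\eta$ and off costs at least $2-5\eta$. For small $\eta$ she strongly prefers on, which gives (G2).

By the first of these calculations, the output switches on only when relay $L-1$ is on. By the second, a free output stays on while $L-1$ is on. While the output is on and the fuse is free, relay $L-1$ pays at most $2+2\eta$ when on and at least $3-5\eta$ when off. This gives (G3). Lemma~\ref{lem:machine} now yields both lower bounds.

\smallskip\noindent\textbf{Upper bound.}
Let $W_i=n\min_{T\in\cA_i}\sum_{j\in T}V_j$. Every action costs player $i$ at least $W_i/n$, and the coefficients in any best response sum to at most $W_i$. First let each player in turn switch to a best response, unless she already plays one. Players with $W_i=0$ pay nothing from then on.

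Now run the procedure of Section~\ref{sec:upper} with $K$ multiplied by $n$. A light move is a best response that saves more than $\theta_{k+1}$. A heavy move is a best response that lowers the cost by a factor greater than $2+\eps/2$. Call $j$ small if $V_j\le\theta_k$, so that players in $N_k$ use only small resources. Let $B$ and $A$ be the total costs before and after the heavy moves of phase $k$.

Rosenthal's potential on small resources lies in $[0,n^2m\theta_k]$ and decreases with each light move. So small resources contribute at most $n^2m\theta_k$ to $B-2A$.

For a large resource $j$, define $x,e,\ell$ as in the proof of Lemma~\ref{lem:cascade}, and let $P(x)=x(x+1)/2$. In units of $V_j$, the costs $B_j$ saved by exits and $A_j$ paid on entries satisfy $B_j-A_j=P(x)-P(x+e-\ell)$. The last $e$ entries show that $A_j\ge P(x+e-\ell)-P(x-\ell)$. Therefore
\begin{align*}
B_j-2A_j&\le\ell x-e(x+1)+e(\ell-e)-\binom{\ell}{2}-e(x-\ell)\\
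&\le\ell x-e(x+1),
\end{align*}
since $e(\ell-e)\le\binom{\ell}{2}$ and $\ell\le x$. Weighted by $V_j$, these bounds add up to the savings on large resources from unilateral deviations of players in $N_{k-1}$ at the start of the phase. These savings total at most $n(1+nm)\theta_k$. Thus $B-2A\le3n^2m\theta_k$, and $B\ge(2+\eps/2)A$ gives $B\le15n^2m\theta_k/\eps$.

Each heavy move adds more than $\theta_k/n$ to $B$. Heavy moves raise the potential on small resources by at most $A$ in total, and each light move lowers it by more than $\theta_{k+1}$. So the number of moves is polynomial in $n$, $m$, and $1/\eps$.

During phase $k$, the cost of any fixed action changes by at most $nm\theta_k+A+B\le100n^2m\theta_k/\eps$. With the larger $K$, all changes after phase $k$ are again at most $\eps\theta_k/(50n)$. For a player in $N_k$ with final cost $c$ and final best-response cost $c^*>\theta_{k+1}/n$, we get
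\[
c\le(2+\eps/2)(c^*+\eps c^*/50)+\eps c^*/50\le(2+\eps)c^*.
\]
The final profile is therefore a $(2+\eps)$-PNE.
\qed\end{proof}

\end{document}
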